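# On the Limits of Score-Respecting Treaps

Claude

*Autonomous unpublished manuscript*

## Abstract

The Score-Respecting Treap of Chen and Chen (2022) rounds a predicted score to an integer *tier* and orders each tier by random offsets. It attains Static Optimality and the Working-Set Bound, and its authors asked whether other predictions give the Dynamic Finger Bound, the Unified Bound, or Dynamic Optimality.

We answer these questions for Treaps of this form. The oracle may know the whole access sequence and make any number of paid updates, but it does not see the offsets. With $h$ tiers, the best competitive ratio is $\Theta(1+(\log n)/h)$. For Score-Respecting Treaps with smooth, polynomially bounded scores it is $\Theta(\log n)$, the ratio of a static balanced tree. We also show that $\Theta(\log\log n)$ tiers are necessary and sufficient for Static Optimality, the Working-Set Bound and the Unified Bound. For the Dynamic Finger Bound the answer is $\Theta(\alpha(n))$ tiers, where $\alpha$ is the inverse Ackermann function.

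## 1 Introduction

A Treap [AS89] is a binary search tree (BST) that is heap-ordered by node priorities. Advice can be given to it through the priorities, as Lin, Luo, and Woodruff [LLW22] did with predicted frequencies. Chen and Chen [CC22] let an oracle supply a score $s(x)$ for each of the $n$ keys, and set

$$\mathrm{pri}_x=-\lfloor\log\log s(x)\rfloor+\delta_x,\qquad \delta_x\sim U(0,1).\tag{1}$$

The scores are *smooth* if, for every $c$, only $\mathrm{poly}(c)$ keys have score at most $c$. In that case $x$ has expected depth $O(\log s(x))$. Scores based on frequencies give Static Optimality, and scores based on working-set sizes give the Working-Set Bound. Chen and Chen suggest that stronger bounds may come from finding the right quantity to predict. This raises two questions:

- What can the structure achieve with the best possible predictions?
- With polynomially bounded scores, rule (1) leaves only about $\log\log n$ priority classes. How many does each of the classical bounds require?

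We study Treaps with priorities $-w_x+\delta_x$, where the integer $w_x$ is the *tier* of $x$ and the *offset* $\delta_x$ is uniform in $(0,1)$. A *schedule* chooses the tiers and changes them over time. It may know the entire access sequence, and it may update any keys as often as it likes, paying for each deletion and reinsertion. As in the analysis of [CC22], it is independent of the offsets.

Let $\mathrm{OPT}_h(X)$ be the least expected cost of serving $X$ with $h$ tiers, and let $\mathrm{OPT}(X)$ be the cost of the optimal offline BST. Our main result is a tight trade-off between the two.

**Theorem 1.1 (Tier Trade-off).** *For all $n\ge2$ and $h\ge1$,*
$$\sup_{X:\ |X|\ge n}\frac{\mathrm{OPT}_h(X)}{\mathrm{OPT}(X)}=\Theta\!\left(1+\frac{\log n}{h}\right).$$
*The lower bound holds on arbitrarily long sequences. The upper bound uses an offline schedule.*

Smoothness makes the gap larger, because it forces all but a few tiers to be nearly empty. For $a\ge1$, call scores *$a$-admissible* if, at all times, $1<s(x)\le n^a$ for every key, and at most $c^a$ keys have score at most $c$ for every $c\ge2$. Capping scores at $n$ preserves smoothness and only improves the guarantee $O(\log s(x))$.

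**Theorem 1.2 (Score-Respecting Treaps).** *Let $a\ge1$, and let $n$ be sufficiently large in terms of $a$. There are sequences $X$ of arbitrarily large length $m$ such that $\mathrm{OPT}(X)=O(m\log(2a))$, while every schedule of $a$-admissible scores under rule (1) has expected cost $\Omega(m\log n)$. The hidden constants are absolute.*

Thus no choice of admissible predictions gives ratio $o(\log n)$. Tango trees achieve $O(\log\log n)$ without predictions [DHIP07].

**Remark 1.3.** The obstacle is the second logarithm in (1). Under the rule $-\lfloor\log s(x)\rfloor+\delta_x$, which [CC22, Section 4.2] shows to fail for frequency scores, an offline schedule of $O(1)$-admissible scores is $O(1)$-competitive. Under rule (1), scores in $[2,S]$ allow a constant ratio only if $S\ge2^{n^{\Omega(1)}}$, and $S=2^{n^{O(1)}}$ suffices.

**Static Optimality and the Unified Bound.** For the bounds proved in [CC22], their number of tiers is optimal. The same number also gives the stronger Unified Bound.

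**Informal Theorem 1.4.** *Static Optimality, the Working-Set Bound and the Unified Bound each require $\Omega(\log\log n)$ tiers. Rule (1) attains all three in expectation, with $3$-admissible scores chosen online.*

**Dynamic Finger Bound.** Locality in key space needs far fewer tiers, but a constant number is not enough.

**Informal Theorem 1.5.** *Scanning the keys in order at expected cost $O(n)$ requires $\Omega(\alpha(n))$ tiers. An online schedule with $O(\alpha(n))$ tiers attains the Dynamic Finger Bound in expectation.*

| Guarantee | Tiers necessary and sufficient |
|---|---|
| Sequential Access, Dynamic Finger | $\Theta(\alpha(n))$ |
| Static Optimality, Working Set, Unified Bound | $\Theta(\log\log n)$ |
| Dynamic Optimality (offline schedule) | $\Theta(\log n)$ |

**Outline.** Section 2 fixes the model. Section 3 proves the lower bounds of Theorems 1.1 and 1.2, and Section 4 proves the matching upper bound. Sections 5 and 6 prove Theorems 1.4 and 1.5.

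### 1.1 Related Works

**Learning-Augmented Search Trees.** A later version of [CC22] extends the scheme to B-trees and calls the integer parts tiers [CCSC25]. Both versions give counterexamples to particular priority rules with frequency scores. Our lower bounds hold for all schedules. Priorities with an integer part and a random tie-breaker also appear in zip-zip trees [GGT23].

**Lower Bounds for Restricted Trees.** The closest earlier result is that of Bose, Douïeb, and Langerman [BDL08]: the Working-Set Bound is a lower bound for a class of self-adjusting skip lists and B-trees. Iacono [Iac05] proved the same for arbitrary BSTs when the key order is random. By Theorem 1.4, tiered Treaps beat the Working-Set Bound, so a different argument is needed. Our hard input is the base-$B$ version of the bit-reversal sequence of Wilber [Wil89], and like Wilber we count level by level. The input is an iterated composition of scans, in the sense studied in [JLWY24]. We know of no earlier lower bound in terms of the number of tiers.

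**Dynamic Optimality and the Unified Bound.** The Dynamic Optimality Conjecture is due to Sleator and Tarjan [ST85]. Recent work gives ratio $O(\log\log n)$ for Greedy [Lew26], and nearly this ratio for Splay trees [CHH+26]. The Dynamic Finger Bound was proved for Splay trees in [Col00], and the Unified Bound was introduced in [Iac01].

Our upper bounds build on known ideas. Section 4 uses a theorem of Bose, Collette, Fagerberg, and Langerman [BCFL12], and their device of storing a root path upside down. Sections 5.2 and 6.2 keep recently used key ranges of doubly exponential sizes in a randomly shifted grid. This rule comes from Derryberry's cache-splay proposal [Der09]. Cao, Qi, and Wang [CQW26] used it, without the shift, to build a deterministic online BST with the Unified Bound. What we add in these sections is the implementation with few tiers.

## 2 Preliminaries

The keys are $[n]=\{0,\dots,n-1\}$, and the access sequence is $X=(x(0),\dots,x(m-1))$. We write $[x,y]$ for the keys between $x$ and $y$ inclusive, in either order. Logarithms are binary, and $\mathcal H(k)=\sum_{i=1}^k1/i$. A node is its own ancestor, so the root has depth $1$.

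To serve an access, a general BST chooses a connected set $Q$ of nodes that contains the root and the accessed key. It pays $|Q|$ and may rearrange $Q$. The minimum total cost, with a free initial tree, is $\mathrm{OPT}(X)$.

In a Treap, $y$ is an ancestor of $x$ exactly when $y$ has the largest priority in $[x,y]$ [AS89]. Smaller tiers are therefore closer to the root.

**Definition 2.1 (Schedule).** A schedule for $X$ specifies the initial tiers and, for each $t$, a finite list of *updates* that precede the search for $x(t)$. These updates and this search form *round* $t$. An update changes the tier of one key, and either keeps or redraws its offset. A search costs the depth of its key. An update costs the depth of its key before the update plus the depth after. The schedule *uses $h$ tiers* if all tiers lie in $\{0,\dots,h-1\}$.

A schedule may use randomness independent of the offsets. In lower bounds we fix that randomness. The tiers at each moment are then deterministic, and the current offsets are independent and uniform. The *cost* of a schedule means its expected total cost.

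**Lemma 2.2.** *Fix the tiers and a key $x$.*

*(a) If all keys of a set $S$ have the same tier, then $x$ has at most $2\mathcal H(|S|)$ ancestors in $S$ in expectation.*

*(b) Let $I\ni x$ be an interval with no tier smaller than $w$. Let $y$ be the $k$-th key of tier $w$ in $I$ strictly to one side of $x$. For $0\le z_1\le z_2\le1$,*
$$\Pr\big[y\text{ is an ancestor of }x\text{ and }z_1\le1-\delta_y<z_2\big]\ge\int_{z_1}^{z_2}(1-z)^k\,dz.$$

*Proof.* For (a), the $k$-th key of $S$ on either side of $x$ is an ancestor with probability at most $1/k$, as in [CC22, Lemma 3.3]. For (b), $y$ only has to beat the other keys of tier $w$ in $[x,y]$, and there are at most $k$ of them. ∎

Our lower bounds count *touches*. A touch is a triple consisting of an operation, a key and a priority.

- A search touches every ancestor of its key, with its current priority.
- An update of $z$ touches $z$ with both its old and its new priority. It also touches every other key whose set of descendants changes, with its current priority.

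A key of the last kind is an ancestor of $z$ before or after the update. So an operation makes at most as many touches as it costs. A rotation changes only two descendant sets, so all our lower bounds also hold, up to a factor $2$, if an update is charged just $1$ plus its number of rotations.

A *window* is an interval of rounds. Its *states* are the Treap at its start and the Treaps after each of its updates.

**Lemma 2.3.** *Let round $t$ lie in a window $W$. Suppose that in some state of $W$, the key $y$ has priority $p$ and is an ancestor of $x(t)$. Then some operation of $W$ touches $y$ with priority $p$.*

*Proof.* Move from that state to the search of round $t$, forward or backward in time. Unless an update on the way touches $y$ with priority $p$, the key $y$ keeps its priority and its descendants. In that case the search touches it. ∎

**Performance measures.** Let $f_x$ be the number of accesses to $x$. Let $d(u,t)$ be the number of distinct keys accessed strictly between times $u$ and $t$. The Static Optimality Bound and the Unified Bound are
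$$\mathrm{SO}(X)=\sum_{x:f_x>0}f_x\Big(1+\log\frac m{f_x}\Big),$$
$$\mathrm{UB}(X)=\log(n+2)+\sum_{t\ge1}\min_{u<t}\log\big(|x(t)-x(u)|+d(u,t)+2\big).$$
Taking $u=t-1$ in every term gives the Dynamic Finger Bound $\mathrm{DF}(X)$. Taking $u$ to be the previous access to $x(t)$, and charging $\log(n+2)$ if there is none, gives the Working-Set Bound $\mathrm{WS}(X)$. By concavity of the logarithm,
$$\mathrm{UB}(X)\le\mathrm{WS}(X)\le\mathrm{SO}(X)+n\log(n+2).\tag{2}$$
We say that $h=h(n)$ tiers *attain* a bound $F$ if $\mathrm{OPT}_h(X)=O(F(X)+n\log n)$ for all $X$.

## 3 Lower Bounds for Dynamic Optimality

This section proves Theorem 1.2 and the lower bound $\Omega((\log n)/h)$ of Theorem 1.1.

A schedule can promote a key just before it is needed, so the tiers at the moment of an access tell us little. We look instead at the tier to which a range of keys falls back during a period of time. As the range narrows and the period lengthens, this *resting tier* can only increase, so it changes at most $h-1$ times. Where it does not change, the search has to cross a randomly ordered set of keys. The main difficulty is to avoid charging one touch at many scales, and we use the priority of the touched key to identify its scale.

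### 3.1 Resting Tiers

A *grid* with levels $0,\dots,L$ consists of partitions of a key interval into intervals, called *blocks*, and partitions of the rounds into windows, one of each per level. Every block of level $j-1$ is a union of blocks of level $j$, its *children*. Every window of level $j$ is a union of windows of level $j-1$. A *box* of level $j$ is the product of a block and a window of level $j$. We write $b_j(y,t)$ for the box of level $j$ that contains key $y$ and round $t$.

**Definition 3.1 (Resting Tier).** Suppose that in a state $\sigma$ the smallest tier in a block $I$ is $w$, and that $k$ keys of $I$ have this tier. Put
$$\theta(\sigma,I)=-w+1-1/k\ \in[-w,-w+1).$$
For a box $b=I\times W$, let $\theta(b)$ be the minimum of $\theta(\sigma,I)$ over the states of $W$. Fix a state that attains it, and call it the *witness* of $b$. Define the integers $r(b)$ and $\mu(b)\ge1$ by
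$$\theta(b)=-r(b)+1-1/\mu(b).$$
We call $r(b)$ the *resting tier* of $b$.

Thus $r(b)$ is the maximum, over the states of $W$, of the smallest tier in $I$. These quantities and the choice of witness do not depend on the offsets.

**Lemma 3.2.** *Let $b=I\times W'$ be a box of level $j-1$. Let $W\supseteq W'$ be the window of level $j$, and let $I_1,I_2,\dots$ be the children of $I$ from left to right.*

*(a) For every $i$, we have $\theta(I_i\times W)\le\theta(b)$ and $r(I_i\times W)\ge r(b)$.*

*(b) Put $\mu_i=\mu(I_i\times W)$ if $r(I_i\times W)=r(b)$, and $\mu_i=0$ otherwise. In the witness of $b$, the child $I_i$ contains at least $\mu_i$ keys of tier $r(b)$. Hence $\mu(b)\ge\sum_i\mu_i$.*

*Proof.* Let $\sigma$ be the witness of $b$. It is also a state of $W$, and shrinking a block cannot increase $\theta(\sigma,\cdot)$. So
$$\theta(I_i\times W)\le\theta(\sigma,I_i)\le\theta(\sigma,I)=\theta(b).$$
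This gives (a). If $r(I_i\times W)=r(b)$, all these values have the same integer part, and the first inequality gives (b). ∎

### 3.2 The Digit-Reversal Sequence

Let $B\ge2$ and $B^L\le n$, and let $m$ be a multiple of $B^L$. To obtain $x(t)$, write $t\bmod B^L$ with $L$ digits in base $B$ and reverse the digits.

The blocks of level $j$ are the aligned intervals of $B^{L-j}$ keys in $[B^L]$. The windows of level $j$ are the aligned intervals of $B^j$ rounds. The last $j$ digits of $t$ determine the block of level $j$ that contains $x(t)$. So every box contains exactly one access $(x(t),t)$, and the accesses to a block visit its children in cyclic order.

**Lemma 3.3.** *The digit-reversal sequence has $\mathrm{OPT}(X)\le(3L+2)m$.*

*Proof.* For each block $I$ we keep a tree $T(I)$ on all keys of $I$ except the first. At level $L$ this tree is empty. Otherwise let $s_i$ be the first key of the child $I_i$. The keys $s_2,\dots,s_B$ form the top of $T(I)$, and $T(I_1),\dots,T(I_B)$ hang in the $B$ gaps. Above $T([B^L])$ we put the key $0$. If $B^L<n$, we put the key $B^L$ at the root, with the remaining keys to its right.

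To access $x$, descend through $T(I)$ for every block $I\ni x$. This path ends in the gap just after $x$, so it contains $x$.

The top of $T(I)$ starts as a right path. Entering $I_1$ uses only $s_2$. Entering $I_i$ for $1<i<B$ uses the current root $s_i$ and its right child $s_{i+1}$, and we rotate $s_{i+1}$ up. On entering $I_B$ we restore the right path. So $B$ consecutive visits cost at most $3B$ in the top of $T(I)$, and each level costs at most $3m$. ∎

Write $b_j(t)=b_j(x(t),t)$. For $1\le j\le L$, call access $t$ *flat at level $j$* if $r(b_{j-1}(t))=r(b_j(t))$.

**Lemma 3.4.** *Suppose that at least $\gamma mL$ pairs $(t,j)$ are flat, and that $\gamma B\ge16$. Then the schedule costs at least*
$$\frac{\gamma mL}{e}\,\big(\log(\gamma B)-4\big).$$

*Proof.* For each flat pair we mark some ancestors of $x(t)$. We bound the expected number of marks from below, and then assign a different touch to each mark.

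*Marking.* A *cell* of level $j$ is the product $I\times W$ of a block of level $j-1$ and a window of level $j$. It contains $B$ accesses, one in each child $I_i$. Fix a cell in which $g\ge1$ accesses are flat at level $j$, and let $w=\min_ir(I_i\times W)$.

For each of these accesses $t$, Lemma 3.2(a) gives $r(b_{j-1}(t))\le w\le r(b_j(t))$, so equality holds throughout. Hence the numbers $\mu_1,\dots,\mu_B$ of Lemma 3.2(b) are the same for all $g$ boxes $b_{j-1}(t)$. Let $M$ be their sum, and let $S_{c,i}=\sum_{i'\in[c,i]}\mu_{i'}$.

Take a flat access $t$, say with $x(t)\in I_c$, so that $\mu_c\ge1$. In the witness of $b_{j-1}(t)$, list the keys of tier $w$ in $I$ to the right of $x(t)$ as $y_1<y_2<\cdots$. To each $i>c$, allot the $\mu_i$ indices $k$ with
$$\mu_{c+1}+\dots+\mu_{i-1}<k\le\mu_{c+1}+\dots+\mu_i.$$
By Lemma 3.2(b), the key $y_k$ exists and lies in one of $I_c,\dots,I_i$. Also $k\le S_{c,i}-1$. *Mark* $y_k$ if, in the witness, it is an ancestor of $x(t)$ and
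$$1/M\le1-\delta_{y_k}<1/S_{c,i}.\tag{3}$$
Mark keys to the left of $x(t)$ symmetrically.

*Counting the marks.* We have $(1-1/S)^{S-1}\ge1/e$ for $S\ge2$. By Lemma 2.2(b), $y_k$ is marked with probability at least $(1/S_{c,i}-1/M)/e$. So the pair $(t,j)$ has at least $(D_c-1)/e$ marks in expectation, where
$$D_c=\sum_{i\ne c}\frac{\mu_i}{S_{c,i}}.$$

Consider an auxiliary Treap on $\{i:\mu_i>0\}$ in which the priority of $i$ is the maximum of $\mu_i$ independent uniform numbers. This is the weighted Treap of [AS89]. In it, $D_c$ is the expected number of proper ancestors of $c$. In any binary tree, $g$ distinct nodes have at least $\sum_{k=1}^g\lfloor\log k\rfloor\ge g(\log g-3)$ proper ancestors in total. So the cell has at least $g(\log g-4)/e$ marks in expectation.

There are $mL/B$ cells over all levels, and their values of $g$ sum to some $G\ge\gamma mL$. By convexity of $g\log g$, the expected number of marks is at least $G(\log(\gamma B)-4)/e$.

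*Charging the marks.* Let $y$ be marked for $(t,j)$, and let $p=-w+\delta_y$ be its priority in the witness. By Lemma 2.3, $y$ is touched with priority $p$ in some round $t'$ of the window of $b_{j-1}(t)$. Then $b_{j-1}(y,t')=b_{j-1}(t)$. We claim that
$$\theta(b_j(y,t'))<p\le\theta(b_{j-1}(y,t')).\tag{4}$$

The right inequality follows from (3) and $\mu(b_{j-1}(t))\ge M$. For the left one, let $i$ be the index used for $y$ in (3). We have $b_j(y,t')=I_{i'}\times W$ for some $i'\in[c,i]$. There are two cases.

- If $\mu_{i'}=0$, this box has resting tier at least $w+1$. So its $\theta$ is less than $-w\le p$.
- If $\mu_{i'}>0$, its $\theta$ equals $-w+1-1/\mu_{i'}\le-w+1-1/S_{c,i}$, which is less than $p$ by (3).

By Lemma 3.2(a), $\theta(b_j(y,t'))$ is non-increasing in $j$. So the touch determines $j$ through (4). It then determines $t$, the only access in $b_{j-1}(y,t')$. Hence distinct marks receive distinct touches. ∎

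**Proof of the lower bound in Theorem 1.1.** If $h>(\log n)/20$, repeating one key gives ratio at least $1$, which suffices.

Otherwise take $L=2h$ and $B=\lfloor n^{1/L}\rfloor\ge2^{10}$, so that $B^L\ge\sqrt n$. The sequence $r(b_0(t)),\dots,r(b_L(t))$ is non-decreasing and takes at most $h$ values. So every access is flat at $L/2$ or more levels. Lemma 3.4 with $\gamma=1/2$ gives cost at least
$$\frac{mL}{2e}(\log B-5)=\Omega(m\log n).$$
Lemma 3.3 gives $\mathrm{OPT}(X)\le(6h+2)m$. ∎

**Proof of Theorem 1.2.** Let $\ell=\lceil\log(8a^2)\rceil$, $L=4\ell$ and $B=\lfloor n^{1/L}\rfloor$. Lemma 3.3 gives $\mathrm{OPT}(X)=O(m\log(2a))$.

Put $c=n^{1/(8a)}$ and $w_0=\lfloor\log\log c\rfloor$. In any state, at most $c^a=n^{1/8}$ keys have score at most $c$, and all other keys have tier at least $w_0$. No score exceeds $n^a=c^{8a^2}$, so no tier exceeds $w_0+\ell$.

Level $2\ell$ has $B^{L/2}\ge n^{1/4}$ blocks. In the first state of any window, at least half of them therefore contain no tier smaller than $w_0$. Each box holds exactly one access, so at least half of the accesses satisfy $r(b_{2\ell}(t))\ge w_0$.

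For such an access, the resting tier increases at most $\ell$ times over the last $2\ell$ levels. So it is flat at $\ell=L/4$ or more levels. Lemma 3.4 with $\gamma=1/8$ gives cost at least $\frac{mL}{8e}(\log B-7)$, which is $\Omega(m\log n)$ for large $n$. ∎

## 4 Dynamic Optimality given Enough Tiers

This section proves $\mathrm{OPT}_h(X)=O((1+(\log n)/h)\,\mathrm{OPT}(X))$ for $|X|\ge n$. We first imitate an optimal BST with $O(\log n)$ integer priorities, and then merge neighboring priorities into tiers. We use the following result, stated in our cost model.

**Theorem 4.1 ([BCFL12, Theorem 5], with unit weights).** *For every BST execution that serves $X$, there is one, from a suitable initial tree, that costs at most a constant factor more and whose tree always has height $O(\log n)$.*

A *ranking* assigns positive integers to the keys so that any two keys of equal rank have a key of larger rank between them. Every interval then has a unique key of maximum rank, so the ranks, used as priorities, define a unique tree. The subtree heights of a BST form a ranking that defines that BST.

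**Lemma 4.2.** *Let $T$ and $T'$ have height at most $H$, and let $T'$ arise from $T$ by rearranging a connected set $Q$ that contains the root. The height ranking of $T$ can be turned into that of $T'$ by $4|Q|$ single-key changes. Every intermediate assignment is a ranking with values at most $3H+2$. The changed key has depth at most $3$ before and after each change.*

*Proof.* Keys outside $Q$ have the same height in both trees and are never changed. Let $Q=\{q_1<\dots<q_k\}$. The left or right *spine* of a subtree is the part in $Q$ of its leftmost or rightmost path. To *lift* $y$, give it rank $H+2\,\mathrm{depth}_T(y)$. To *release* $y$, give it its height in $T'$.

First lift the left spine of $T$, from the top down. Then, for $i=1,\dots,k$:

1. Give $q_i$ the rank $3H+2$.
2. Lift the left spine of the right subtree of $q_i$ in $T$, from the top down.
3. Release the right spine of the left subtree of $q_i$ in $T'$, from the bottom up.
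4. Give $q_i$ the rank $H+2\,\mathrm{depth}_{T'}(q_i)+1$.

Finally release the right spine of $T'$, from the bottom up. Each key of $Q$ changes four times and ends with its height in $T'$.

Call a key *high* if its rank exceeds $H$. By induction, just before iteration $i$ the high keys are:

- the ancestors of $q_i$ in $T$ that are at least $q_i$;
- if $i>1$, the ancestors of $q_{i-1}$ in $T'$ that are at most $q_{i-1}$.

On each side, their ranks increase toward the gap between $q_{i-1}$ and $q_i$.

*Ranking property.* High ranks are always distinct. Apart from the key of rank $3H+2$, the high keys of each side lie on one root path, and the two sides use different parities. Moreover, a high key always separates the released keys from the keys of $Q$ not yet lifted. So on any interval without a high key, the ranks are the heights in $T$ or the heights in $T'$. Hence every intermediate assignment is a ranking.

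*Depths.* Before step 1, the only possible proper ancestor of $q_i$ is $q_{i-1}$. After step 4, it is $q_{i+1}$. In between, $q_i$ is the root.

Suppose $y$ is about to be lifted in step 2. Let $z$ be the nearest high key to the right of $q_i$, or $z=n$ if there is none. The keys strictly between $q_i$ and $z$ are the descendants of $y$ in $T$, and they still carry their heights in $T$. If $z<n$, it has the largest rank to the right of $q_i$. So $y$ has no proper ancestors other than $q_i$ and $z$, before or after the change.

Step 3 is the mirror image of step 2 for $T'$, run backward. The first and last phases are the same without $q_i$. ∎

**Lemma 4.3.** *Take a ranking with values at most $R$ and an integer $g\ge1$. Give each key $y$ the tier $\lfloor(R-\mathrm{rank}(y))/g\rfloor$. A key of depth $d$ in the tree of the ranking has expected depth at most $2gd$ in the resulting Treap.*

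*Proof.* Let $x$ be the key. For $w\le w_x$, let $I_w$ be the maximal interval around $x$ with no tier smaller than $w$. All ancestors of $x$ of tier $w$ lie in $I_w$.

Splitting repeatedly at the unique maximum shows that $I_w$ contains at most $2^g-1$ keys of tier $w$. By Lemma 2.2(a), they contribute at most $2\mathcal H(2^g-1)\le2g$ ancestors in expectation.

If $I_w$ contains a key of tier $w$ at all, then its key of maximum rank has tier $w$. That key is an ancestor of $x$ in the tree of the ranking. So at most $d$ tiers contribute. ∎

**Proof of the upper bound in Theorem 1.1.** Apply Theorem 4.1 to an optimal execution. We get trees of height at most $H=O(\log n)$ and sets $Q_t$ with $\sum_t|Q_t|=O(\mathrm{OPT}(X))$.

Start from the height ranking of the initial tree. For each $t$, search for $x(t)$, which has depth at most $|Q_t|$, and then apply Lemma 4.2. The depths that are paid sum to at most $25\sum_t|Q_t|$. Now apply Lemma 4.3 to every state, with $R=3H+2$ and $g=\lceil R/h\rceil$. The resulting schedule uses $h$ tiers and costs $O(g\cdot\mathrm{OPT}(X))$. ∎

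**Proof of Remark 1.3.** Take $g=1$. There are $O(\log n)$ tiers, and fewer than $2^{w+1}$ keys have tier at most $w$. So the scores $2^{w_x+1}$ are $O(1)$-admissible, and they realize the schedule under the single-logarithm rule. The scores $2^{2^{w_x}}\le2^{n^{O(1)}}$ realize it under rule (1). Conversely, scores in $[2,S]$ give at most $1+\log\log S$ tiers under rule (1), and Theorem 1.1 applies. ∎

## 5 Static Optimality and the Unified Bound

**Theorem 5.1 (Formal Version of Theorem 1.4).**

*(a) For all $n\ge2$ and $h\ge1$, there are arbitrarily long sequences $X$ with*
$$\mathrm{OPT}_h(X)=\Omega\big((\log n)^{1/(2h)}\cdot\mathrm{SO}(X)\big).$$

*(b) There is a randomized online schedule of $3$-admissible scores under rule (1) that uses $\lceil\log\log n\rceil+1$ tiers and costs $O(\mathrm{UB}(X))$ on every $X$.*

By (2), the number of tiers needed to attain each of $\mathrm{SO}$, $\mathrm{WS}$ and $\mathrm{UB}$ is therefore $\Theta(\log\log n)$.

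### 5.1 The Lower Bound

We use resting tiers again, on a grid whose branching grows quickly. If two consecutive levels share a resting tier, the frequent accesses of one level pay for the much larger branching of the next.

**Proof of Theorem 5.1(a).** Let $L=2h$ and $\lambda=\lfloor(\tfrac12\log n)^{1/L}\rfloor$. If $\lambda<8$, repeating one key proves the claim. So assume $\lambda\ge8$.

*The sequence.* Put $B_j=2^{\lambda^j}$ for $j\ge0$, and $N_j=B_1\cdots B_j\le2^{2\lambda^j}$, with $N_0=1$. The block of level $0$ is $[N_L]\subseteq[n]$. Each block of level $j-1$ has $B_j$ children of equal size.

A *$j$-sweep* accesses the first key of each of the $N_j$ blocks of level $j$. Let $Y_0$ be a $0$-sweep. Let $Y_j$ consist of $\lambda B_j$ copies of $Y_{j-1}$ followed by a $j$-sweep. The sequence $X$ is any number of copies of $Y_L$.

A window of level $j$ begins at the start of each copy of $Y_j$. Let $m_0$ be the number of windows of level $0$. Then there are $m_0/\lambda^j$ boxes of level $j$, and each contains exactly one access that belongs to a $j$-sweep.

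*Its entropy.* Let $q$ be the sum over $j$ of $2^{-j-1}$ times the uniform distribution on the keys of a $j$-sweep. Its total mass is at most $1$, so Gibbs' inequality gives
$$\mathrm{SO}(X)\le\sum_t\Big(1+\log\frac1{q_{x(t)}}\Big)\le\sum_{j=0}^L\frac{m_0}{\lambda^j}\,(j+2+2\lambda^j)\le4(L+1)m_0.$$

*Many boxes are rich.* Call a box $b$ of level $j-1$ *rich* if $\mu(b)\ge B_j/4$. Let $\pi_j$ be the fraction of boxes of level $j-1$ that are rich.

Choose a key of $[N_L]$ and a window of level $0$ uniformly and independently. Let $b_0,\dots,b_L$ be the boxes that contain them. Each $b_{j-1}$ is uniform in its level, and given $b_{j-1}$, the child that contains the key is uniform. If $b_{j-1}$ is not rich, Lemma 3.2(b) shows that fewer than $B_j/4$ children share its resting tier. Hence
$$\Pr[r(b_{j-1})=r(b_j)]\le\pi_j+1/4.$$
At least $L/2$ of these $L$ events always occur, so $\sum_j\pi_j\ge L/4$.

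*Each rich box is expensive.* Take a rich box $b$ of level $j-1$, and a key $x$ accessed in it. In the witness of $b$, the block has at least $K=B_j/8$ keys of tier $r(b)$ strictly on one side of $x$. Among the nearest $K$ of them, mark the ancestors $y$ of $x$ with $1/K\le1-\delta_y<1/B_{j-1}$. By Lemma 2.2(b), the expected number of marks is at least
$$\int_{1/K}^{1/B_{j-1}}\frac{(1-z)\big(1-(1-z)^K\big)}{z}\,dz\ \ge\ \frac{1-1/e}{2}\,\ln\frac K{B_{j-1}}\ \ge\ \frac{\lambda^j}{10}.$$
The last step uses $\lambda^j-\lambda^{j-1}-3\ge\lambda^j/2$.

Lemma 2.3 gives each mark a touch inside its box. The offset ranges of different levels are disjoint, and so are the boxes of one level. So these touches are distinct, and the cost is at least
$$\sum_{j=1}^L\pi_j\,\frac{m_0}{\lambda^{j-1}}\cdot\frac{\lambda^j}{10}\ \ge\ \frac{\lambda Lm_0}{40}\ \ge\ \frac{\lambda}{240}\,\mathrm{SO}(X).\qquad∎$$

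### 5.2 The Upper Bound

We express the caching rule of [Der09, CQW26] through tiers, in a form that Section 6 reuses.

Let $\beta_j=2^{2^j}$ and $J=\lceil\log\log n\rceil$. Draw $\xi$ uniformly from $[\beta_J]$. For $j<J$, the *segments* of level $j$ are the intervals $[\xi+i\beta_j,\ \xi+(i+1)\beta_j)$ with $i\in\mathbb Z$. The *fences* of a segment are those of its two endpoints that lie in $[n]$. Level $J$ has the single segment $[n]$, which has no fences and is regarded as the parent of all segments of level $J-1$.

The scheme takes capacities $\kappa_0\le\dots\le\kappa_{J-1}$ and labels $\tau(0),\dots,\tau(J-1)$. At level $j<J$ it *holds* the $\kappa_j$ most recently accessed segments, and initially none. The segment of level $J$ is always held. The tier of a key is the least $\tau(j)$ such that the key is a fence of a held segment of level $j$. All other keys are in one *bottom* tier, which is larger than every label.

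Since the capacities are non-decreasing, the parent of a held segment is held between accesses. On an access to $x$, let $j^*$ be the least level at which the segment of $x$ is held. The scheme does the following.

1. Search for $x$.
2. For $j=0,\dots,j^*-1$, drop the least recently accessed segment of level $j$ if that level is full.
3. For $j=j^*-1,\dots,0$, add the segment of level $j$ that contains $x$.

Dropping or adding a segment updates at most two keys. Each of them lies in the parent segment or is one of its fences, and the parent is held at that moment.

**Lemma 5.2.** *Suppose that, for every $\xi$, the search has expected cost $O(2^{j^*})$ and each update for level $j$ has expected cost $O(2^j)$. Then the scheme costs $O(\mathrm{UB}(X))$ if $\kappa_j=\beta_j$ for all $j$, and $O(\mathrm{DF}(X))$ if $\kappa_j=1$ for all $j$.*

*Proof.* An access costs $O(2^{j^*})$ in total, which is $O(\log n)$ for the first access. For $t\ge1$, fix any $u<t$ in the first case, and $u=t-1$ in the second. Let $\Delta=|x(t)-x(u)|+d(u,t)+2$, and let $i\ge0$ be least with $\beta_i\ge\Delta$.

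For $i\le j<J$, the segment of level $j$ that contains $x(u)$ is still held at time $t$. It fails to contain $x(t)$ with probability at most $|x(t)-x(u)|/\beta_j\le\beta_i/\beta_j$. Therefore
$$\mathbb E\,2^{j^*}=1+\sum_{j<J}2^j\Pr[j<j^*]\le2^i+\sum_{j\ge i}2^j\frac{\beta_i}{\beta_j}=O(2^i)=O(\log\Delta).\qquad∎$$

**Proof of Theorem 5.1(b).** Take $\kappa_j=\beta_j$, $\tau(j)=j$, and bottom tier $J$. Tier $j$ never has more than $2\beta_j$ keys. Give the keys of tier $j$ the score $\beta_j$, which realizes this tier under rule (1). All scores lie in $[2,n^2]$, and for $c\ge2$ at most $4c\le c^3$ keys have score at most $c$. So the scores are $3$-admissible.

Let $x$ be a key or a fence of a held segment of level $j$. By Lemma 2.2(a), it has $\sum_{i\le j}O(2^i)=O(2^j)$ ancestors of tier at most $j$ in expectation. An ancestor of larger tier lies strictly between the endpoints of the segment. No fence of level $j$ or higher lies there, so such an ancestor is one of at most $\beta_j$ keys of the bottom tier. These contribute another $O(2^j)$. Lemma 5.2 now applies. ∎

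## 6 The Dynamic Finger Bound

For integers $u\ge1$, let $A_1(u)=2u$ and $A_{k+1}(u)=A_k^{(u)}(u)$, where the superscript denotes iteration. These functions are non-decreasing in both $k$ and $u$. Let $\alpha(n)=\min\{k:A_k(k)\ge n\}$.

**Theorem 6.1 (Formal Version of Theorem 1.5).**

*(a) Let $c\ge4$ be an integer. If a schedule with $h$ tiers serves $(0,1,\dots,n-1)$ at cost at most $cn$, then $\alpha(n)\le\max\{2h+3,\,c\}$.*

*(b) There is a randomized online schedule with $2\alpha(n)+1$ tiers that costs $O(\mathrm{DF}(X))$ on every $X$.*

A scan repeated many times has $\mathrm{DF}(X)=O(m)$. Applying (a) to its cheapest repetition shows that attaining $\mathrm{DF}$ requires $\Omega(\alpha(n))$ tiers, despite the additive term $n\log n$.

### 6.1 The Lower Bound

We find a single state in which every key $u$ steps ahead of the scan has expected depth $O(u)$. We then show that few tiers can arrange this for only a limited number of keys.

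**Proof of Theorem 6.1(a).** Let $c_t$ be the expected number of touches in round $t$. Choose $t_0\in\{0,\dots,n\}$ to maximize $\sum_{t<t_0}(c_t-2c)$. The maximum is non-negative, so $t_0\le n/2$. By maximality, for every $u\le n-t_0$, the $u$ rounds starting at $t_0$ make at most $2cu$ touches in expectation.

Consider the state at the start of round $t_0$. Refer to the keys $t_0,\dots,n-1$ as *positions* $1,\dots,n'$, where $n'\ge n/2$. By Lemma 2.3, position $u$ has expected depth at most $2cu$ in this state.

We claim that if $c\le u\le v\le n'+1$, and the positions in $[u,v)$ use at most $k$ distinct tiers, then
$$v+1\le A_{2k+2}(u).$$
An empty interval satisfies this, which settles $k=0$.

For the inductive step, suppose that the smallest tier in $[u,v)$ occurs $N$ times. The $i$-th occurrence is an ancestor of $u$ with probability exactly $1/i$. So $\ln(N+1)\le\mathcal H(N)\le2cu$. Since $u\ge c\ge4$,
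$$N+1\le2^{3u^2}\le D,\qquad\text{where }D=A_2(A_2(u)).$$
Removing these $N$ positions leaves $N+1$ intervals, possibly empty, each with at most $k-1$ tiers. Applying the induction hypothesis to them from left to right gives
$$v+1\le A_{2k}^{(N+1)}(u)\le A_{2k}^{(D)}(D)=A_{2k+1}(D)\le A_{2k+1}^{(3)}(u)\le A_{2k+2}(u).$$

The claim with $u=c$ and $k=h$ gives $n'\le A_{2h+2}(c)$. This also holds trivially if $n'<c$. So $n\le2A_{2h+2}(c)\le A_{2h+3}(c)$, and (a) follows. ∎

### 6.2 The Upper Bound

With one held segment per level there are few fences, so many levels can share a tier. Say that index $i\ge j$ is *visible from $j$* if $\tau(i)\le\tau(i')$ for all $i'\in[j,i]$. The following recursion is of a kind familiar from range queries [Yao82].

**Lemma 6.2.** *Let $k=\alpha(n)$. There are labels $\tau(0),\dots,\tau(J-1)\in\{0,\dots,2k-1\}$ such that at most $1+j^2$ indices are visible from each $j$.*

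*Proof.* We first construct an *$\ell$-pattern* on $[u,A_\ell(u))$ for all $\ell,u\ge1$. This is a labeling with $\ell$ labels in which at most $\ell j$ indices are visible from each $j$.

For $\ell=1$, give all $u$ indices the same label. For $\ell>1$, cut the interval into $u$ pieces at the successive iterates of $A_{\ell-1}$, starting from $u$. Give each piece an $(\ell-1)$-pattern, using the same labels in all pieces. Then give the last index of each piece one new label, smaller than all the others.

An index visible from $j$ either has the new label, or was visible from $j$ within its own piece. There are at most $u+(\ell-1)j\le\ell j$ such indices.

Now set $\tau(j)=j$ for $j<k$. On $[k,A_k(k))$ use a $k$-pattern with labels $k,\dots,2k-1$. This covers all indices below $J$, because $A_k(k)\ge n\ge J$. From $j<k$, only $j$ is visible. From $j\ge k$, at most $kj\le j^2$ indices are visible. ∎

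**Proof of Theorem 6.1(b).** Run the scheme of Section 5.2 with $\kappa_j=1$, the labels of Lemma 6.2, and bottom tier $2\alpha(n)$.

Consider an update for level $j-1$, or the search with $j=j^*$, and let $x$ be its key. At that moment the held segments of levels $j,\dots,J$ are nested, and $x$ is a key or a fence of the one at level $j$. The ancestors of $x$ are of three kinds.

- *Keys of the bottom tier.* They lie in the segment of level $j$, so Lemma 2.2(a) bounds their expected number by $O(2^j)$.
- *Fences of levels below $j$.* There are at most $2j$ of them.
- *Fences $y$ of a level $i\ge j$ that have tier $\tau(i)$.* The fences of levels $j,\dots,i$ on the same side all lie in $[x,y]$, so their tiers are at least $\tau(i)$. The tier of a fence of level $i'$ is at most $\tau(i')$, so $i$ is visible from $j$. Hence there are at most $2(1+j^2)$ ancestors of this kind.

The expected depth of $x$ is $O(2^j)$, and Lemma 5.2 applies. ∎

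## 7 Conclusion

When the oracle does not see the offsets, the number of tiers determines which of the classical bounds a Treap can attain. Score-Respecting Treaps with admissible scores reach the Dynamic Finger and Unified Bounds, and their $\Theta(\log\log n)$ tiers are necessary even for Static Optimality. Their competitive ratio remains $\Theta(\log n)$ under the best admissible predictions.

Our lower bounds rely on integer tiers and on the independence of the schedule from the offsets. We do not know the best ratio if the floor in (1) is removed, or if the oracle may inspect the offsets. The schedule of Section 4 is also offline. Making it online with $O(\log n)$ tiers and a constant ratio would give a randomized dynamically optimal BST.
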